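# Convergence and divergence of the accelerated Mann algorithm beyond the critical curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Yuan proved that their accelerated Mann algorithm converges weakly if the relaxation parameters satisfy $\sum\gamma_n(1-\gamma_n)=\infty$, the momentum parameters $\beta_n$ are summable, and the residuals are bounded. Later results cover constant parameters strictly below the curve $\gamma=\phi(\beta):=(1-\beta)^2/(1+\beta)$. We show that the parameters may stay above this curve at every step. The boundedness assumption can be dropped, and summability can be replaced by $\sum(\gamma_n-\phi(b_n))_+^2/b_n<\infty$, where $\{b_n\}$ is any positive majorant of $\{\beta_n\}$ of bounded variation with $\sup b_n<1$. For parameters of bounded variation with $0<\beta_n\le\bar\beta<1$ and eventually monotone relative excess $(\gamma_n-\phi(\beta_n))_+/\beta_n$, the two series conditions, with $b_n=\beta_n$, are necessary and sufficient for convergence for all nonexpansive mappings with a fixed point in an infinite dimensional Hilbert space. Finally, we show that linear mappings do not detect this criterion.

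**Keywords:** nonexpansive mapping; Mann algorithm; conjugate gradient direction; heavy ball method; weak convergence; Kirszbraun extension

## 1 Introduction

Throughout, $H$ is a real Hilbert space. We call $T:H\to H$ nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$, and write $\mathrm{Fix}(T)$ for its fixed point set. Our subject is the following problem.

**Problem 1.1** Given a nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$, find a point of $\mathrm{Fix}(T)$.

Dong and Yuan [1] inserted a conjugate gradient type direction into the Mann algorithm [2]. Given $\mu\in(0,1]$, $\lambda>0$, $\{\alpha_n\}\subset(0,1)$, $\{\beta_n\}\subset[0,\infty)$ and $x_0\in H$, their method starts from $d_0=(Tx_0-x_0)/\lambda$ and sets
$$d_{n+1}=\tfrac1\lambda(Tx_n-x_n)+\beta_nd_n,\qquad x_{n+1}=\mu\alpha_nx_n+(1-\mu\alpha_n)(x_n+\lambda d_{n+1}).\tag{1}$$
Put $\gamma_n:=1-\mu\alpha_n\in(0,1)$. Theorem 3.1 of [1] gives weak convergence to a solution under the conditions

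- (C1) $\sum\gamma_n(1-\gamma_n)=\infty$,
- (C2) $\sum\beta_n<\infty$,
- (C3) $\{Tx_n-x_n\}$ is bounded.

The method was later included among the general inertial Mann algorithms by Dong, Cho and Rassias [3], who allowed nonsummable momentum. The strongest convergence theorem for this class that we know is due to Cortild and Peypouquet [4]; see also the overview in [5]. If $(\gamma_n,\beta_n)\to(\gamma,\beta)$, their hypotheses require
$$0<\gamma<\phi(\beta),\qquad \phi(b):=\frac{(1-b)^2}{1+b}.$$
They tested the sharpness of their bound numerically on plane rotations. We call $\gamma=\phi(\beta)$ the critical curve. Its continuous time counterpart was studied by Attouch and Maingé [6].

In this paper we ask how far variable parameters may lie above the critical curve. The answer is given by the series
$$\sum_n\frac{(\gamma_n-\phi(\beta_n))_+^2}{\beta_n}.\tag{2}$$
First, Theorem 3.1 removes (C3) and replaces (C2) by a much weaker condition of this type, with no regularity assumption on $\{\gamma_n\}$. Next, Theorems 4.1 and 4.2 give the converse in infinite dimensions. For parameters of bounded variation with $0<\beta_n\le\bar\beta<1$ and eventually monotone relative excess, the algorithm solves every instance of Problem 1.1 exactly when (C1) holds and (2) converges. The counterexamples are nonlinear, and Proposition 5.1 shows that this cannot be avoided.

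## 2 Mathematical preliminaries

### 2.1 The algorithm and the critical curve

With $r_n:=Tx_n-x_n$ and $v_n:=\lambda d_n$, algorithm (1) reads
$$v_0=r_0,\qquad v_{n+1}=r_n+\beta_nv_n,\qquad x_{n+1}=x_n+\gamma_nv_{n+1}.\tag{3}$$
For $n\ge1$ this is the heavy ball iteration $x_{n+1}=x_n+\gamma_nr_n+\iota_n(x_n-x_{n-1})$, where $\iota_n=\gamma_n\beta_n/\gamma_{n-1}$. In this notation, [4, Theorem 2.1] requires that $\{\iota_n\}$ be nondecreasing, that $\{\gamma_n\}$ stay away from $0$ and $1$, and that
$$\sup_n\Big[1+\iota_n+\frac{\iota_n(1-\iota_n)}{\gamma_n}-\frac{1-\iota_{n-1}}{\gamma_{n-1}}\Big]<0 .$$
For convergent parameters, passing to the limit gives $\gamma<\phi(\beta)$.

Let $\psi(b):=(1-b)/(1+b)$. For $0\le b\le1$ we have
$$\psi(b)=\phi(b)+b\psi(b)=1-b-b\psi(b),\qquad b\le1-\phi(b)\le3b.\tag{4}$$

### 2.2 Some lemmas

We write $t_+=\max\{t,0\}$. A real sequence $\{b_n\}$ has *bounded variation* if $\sum|b_{n+1}-b_n|<\infty$. The first lemma follows by expanding both sides.

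**Lemma 2.1** *For $v,w\in H$ and real $b,\beta$,*
$$\begin{aligned}\|w-\beta v\|^2={}&(1-b)\big(\|w\|^2-\beta\|v\|^2\big)+\|bw-\beta v\|^2\\&+(1-b)\beta\|w-v\|^2+(1-b)(b-\beta)\|w\|^2.\end{aligned}$$

**Lemma 2.2** (See [7]) *If $a_n\ge0$ and $\sum(a_{n+1}-a_n)_+<\infty$, then $\{a_n\}$ converges.*

**Lemma 2.3** (Demiclosedness and Opial's lemma, see [7]) *Let $T$ be as in Problem 1.1. If $Tx_n-x_n\to0$ and $\lim\|x_n-p\|$ exists for every $p\in\mathrm{Fix}(T)$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Lemma 2.4** (Kirszbraun–Valentine, see [8]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.5** (von Neumann [9]) *If $T$ is linear and nonexpansive and $p$ is a real polynomial, then $\|p(T)\|\le\max\{|p(\omega)|:\omega\in\mathbb C,\ |\omega|=1\}$.*

## 3 Convergence of the accelerated Mann algorithm

In this section the following condition takes the place of (C2) and (C3).

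**Assumption 3.1** There is a positive sequence $\{b_n\}$ of bounded variation such that $\bar b:=\sup b_n<1$, $\beta_n\le b_n$ for all large $n$, and
$$\sum_n\frac{e_n^2}{b_n}<\infty,\qquad e_n:=(\gamma_n-\phi(b_n))_+ .$$

Condition (C2) implies Assumption 3.1: take $b_n=\min\{\beta_n+2^{-n},1/2\}$ and note that $e_n\le3b_n$ by (4). If $(\gamma_n,\beta_n)\to(\gamma,\beta)$ with $\beta<1$ and $\gamma<\phi(\beta)$, the assumption holds with a constant $b_n$.

We prepare the theorem with three lemmas, in which $T$ is as in Problem 1.1 and Assumption 3.1 holds. They do not use the relation $v_0=r_0$, so we may discard finitely many terms and suppose $\beta_n\le b_n$ for all $n$. Fix $p\in\mathrm{Fix}(T)$ and translate so that $p=0$. The letters $c,C$ denote positive constants depending only on $\bar b$.

Put $\Delta_n:=|b_{n+1}-b_n|$ and
$$\Gamma_n:=\sum_{k\ge n}\gamma_k\prod_{j=n+1}^k\beta_j,\qquad\theta_n:=\beta_n\Gamma_n,\qquad z_n:=x_n+\theta_nv_n .$$
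Then $\Gamma_n=\gamma_n+\theta_{n+1}\le1/(1-\bar b)$. Shifted iterates and sums of products of this kind are standard for inertial methods; see [10, 11].

Let $f_n:=(\Gamma_n-\psi(b_n))_+$. Since $\theta_{n+1}\le b_{n+1}(\psi(b_{n+1})+f_{n+1})$, we have
$$\theta_{n+1}\le b_n\psi(b_n)+b_nf_{n+1}+C\Delta_n.\tag{5}$$
By (4), $f_n\le e_n+C\Delta_n+\bar bf_{n+1}$. As $\{f_n\}$ is bounded, iteration gives
$$f_n\le\sum_{j\ge0}\bar b^{\,j}(e_{n+j}+C\Delta_{n+j}),\tag{6}$$
so $\sum f_n^2<\infty$. Define
$$\epsilon_n:=e_n+2b_nf_{n+1},\qquad m_n:=(\phi(b_n)-\gamma_n)_++2\big(b_n\psi(b_n)-\theta_{n+1}\big)_+ .$$
Then, using (4) and (5) for the second relation,
$$\sum_n\frac{\epsilon_n^2}{b_n}<\infty,\qquad\gamma_n+2\theta_{n+1}-(1-b_n)\le\epsilon_n-m_n+C\Delta_n.\tag{7}$$

Finally, set
$$\begin{aligned}
s_n&:=\|x_n\|^2-\|Tx_n\|^2=-2\langle x_n,r_n\rangle-\|r_n\|^2\ge0,\\
g_n&:=b_nv_{n+1}-\beta_nv_n=r_n-(1-b_n)v_{n+1},\\
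E_n&:=\|z_n\|^2+\theta_n(1-b_n-\theta_n)\|v_n\|^2,\\
F_n&:=\Gamma_n\big(s_n+\|g_n\|^2\big)+(1-b_n)\theta_n\|v_{n+1}-v_n\|^2+\gamma_nm_n\|v_{n+1}\|^2.
\end{aligned}$$
Let $n_0$ be any index such that $f_n\le\psi(\bar b)/2$ for $n\ge n_0$. For these $n$ we have $1-b_n-\theta_n\ge\psi(b_n)-f_n\ge c$, whence $\|x_n\|^2\le CE_n$. Put
$$M_n^2:=\|v_{n_0}\|^2+\max_{n_0\le k\le n}E_k .$$
From $\|r_k\|\le2\|x_k\|$, $\beta_k\le\bar b$ and (3), we get
$$\|x_k\|+\|r_k\|+\|v_k\|\le CM_n\qquad(n_0\le k\le n+1).\tag{8}$$

**Lemma 3.1** *For $n\ge n_0$,*
$$E_{n+1}-E_n+F_n\le\epsilon_n\gamma_n\|v_{n+1}\|^2+C\Delta_nM_n^2,\tag{9}$$
$$b_n\gamma_n\|v_{n+1}\|^4\le CM_n^2\big(F_n+F_{n+1}+\Delta_nM_n^2\big).\tag{10}$$

*Proof* Since $z_{n+1}=x_n+\Gamma_nv_{n+1}$ and $z_n=x_n+\Gamma_n\beta_nv_n$,
$$\|z_{n+1}\|^2-\|z_n\|^2=-\Gamma_n\big(s_n+\|r_n\|^2\big)+\Gamma_n^2\|v_{n+1}\|^2-\theta_n^2\|v_n\|^2 .$$
Apply Lemma 2.1 to $r_n=v_{n+1}-\beta_nv_n$ with $b=b_n$, and drop its last term, which is nonnegative. In $E_{n+1}-E_n$ the multiples of $\|v_n\|^2$ cancel. Using $\Gamma_n=\gamma_n+\theta_{n+1}$, we obtain
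$$E_{n+1}-E_n+F_n\le\big[\gamma_n(\gamma_n+2\theta_{n+1}-1+b_n+m_n)+\theta_{n+1}(b_n-b_{n+1})\big]\|v_{n+1}\|^2 .$$
Now (7) and (8) give (9).

To prove (10), suppose first that $\gamma_n\le\phi(b_n)/2$ or $\theta_{n+1}\le b_n\psi(b_n)/2$. Then $m_n\ge cb_n$, so $b_n\gamma_n\|v_{n+1}\|^2\le CF_n$, and (10) follows from (8).

Otherwise $\Gamma_n\ge\gamma_n\ge c$ and $\Gamma_{n+1}\ge\theta_{n+1}\ge cb_n$. Hence
$$s_n+\|g_n\|^2\le CF_n,\qquad b_n\big(\|g_{n+1}\|^2+\|v_{n+2}-v_{n+1}\|^2\big)\le CF_{n+1}.\tag{11}$$
Since $r_{n+1}-r_n=(1-b_{n+1})(v_{n+2}-v_{n+1})+(b_n-b_{n+1})v_{n+1}+g_{n+1}-g_n$, it follows that
$$b_n\|r_{n+1}-r_n\|^2\le C\big(F_n+F_{n+1}+\Delta_nM_n^2\big).\tag{12}$$
On the other hand,
$$s_n\ge s_n-s_{n+1}=2\gamma_n\langle v_{n+1},r_n\rangle+\langle2x_{n+1}+r_{n+1}+r_n,\,r_{n+1}-r_n\rangle .$$
Substituting $r_n=(1-b_n)v_{n+1}+g_n$ in the first inner product gives
$$\|v_{n+1}\|^2\le Cs_n+CM_n\big(\|g_n\|+\|r_{n+1}-r_n\|\big).$$
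Square this, multiply by $b_n$, and use $s_n\le CM_n^2$, (11) and (12). This proves (10). □

**Lemma 3.2** *The sequences $\{x_n\}$, $\{r_n\}$, $\{v_n\}$ are bounded, $\{E_n\}$ converges, and*
$$\sum_nF_n<\infty,\qquad\sum_nb_n\gamma_n\|v_{n+1}\|^4<\infty .$$

*Proof* Let $\omega_n:=\epsilon_n^2/b_n+\Delta_n$, which is summable. By (10) and Young's inequality,
$$\epsilon_n\gamma_n\|v_{n+1}\|^2\le\frac{\epsilon_n}{\sqrt{b_n}}\big(b_n\gamma_n\|v_{n+1}\|^4\big)^{1/2}\le\tfrac14(F_n+F_{n+1})+C\omega_nM_n^2.\tag{13}$$
Sum (9) over $n_0\le n\le N$, using (13) for $n<N$ and (8) for $n=N$. This gives
$$E_{N+1}+\frac12\sum_{n=n_0}^NF_n\le E_{n_0}+C\Big(\epsilon_N+\sum_{n\ge n_0}\omega_n\Big)M_N^2 .$$
The constant $C$ does not depend on $n_0$, and $\epsilon_N\to0$. So we can choose $n_0$ such that the coefficient of $M_N^2$ is at most $1/2$ for all $N\ge n_0$. Then $M_{N+1}^2\le M_{n_0}^2+\frac12M_{N+1}^2$. Thus $\{M_n\}$ is bounded and $\sum F_n<\infty$. The other assertions follow from (8)–(10), (13) and Lemma 2.2. □

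**Lemma 3.3** *If* (C1) *holds, then $r_n\to0$.*

*Proof* We have $\gamma_n\|g_n\|^2\le F_n$, $\gamma_nm_n\|v_{n+1}\|^2\le F_n$ and $\|r_n\|\le\|v_{n+1}\|+\|g_n\|$. Also $1-\gamma_n\le3b_n+m_n$ by (4). Lemma 3.2 therefore yields
$$\sum_n\gamma_n(1-\gamma_n+b_n)\|r_n\|^4<\infty.\tag{14}$$
By (C1), $\liminf\|r_n\|=0$.

Let $j_n:=2\gamma_n\beta_n\|v_n\|=2\gamma_n\|b_nv_{n+1}-g_n\|$. Lemma 3.2 gives $\sum j_n^4<\infty$, and (14) gives $\sum j_n\|r_n\|^4<\infty$. By nonexpansiveness and (3),
$$\|r_{n+1}\|\le\|x_{n+1}-x_n\|+\|Tx_n-x_{n+1}\|\le\|r_n\|+j_n .$$
Hence $\|r_{n+1}\|^5\le\|r_n\|^5+C(j_n\|r_n\|^4+j_n^5)$. By Lemma 2.2, $\{\|r_n\|\}$ converges, and its limit must be $0$. □

**Theorem 3.1** *Let Assumption 3.1 hold.*

(i) *If* (C1) *holds, then for every nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ and every $x_0$, the sequence generated by* (1) *converges weakly to a fixed point of $T$, and $Tx_n-x_n\to0$.*

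(ii) *If* (C1) *fails and $\dim H\ge2$, there are such $T$ and $x_0$ for which $\{x_n\}$ is bounded but does not converge weakly to a fixed point.*

*Proof* (i) By Lemma 3.3 and $\|v_{n+1}\|\le\|r_n\|+\bar b\|v_n\|$, we have $v_n\to0$. Hence $E_n-\|x_n-p\|^2\to0$, and $\lim\|x_n-p\|$ exists by Lemma 3.2. Since $p\in\mathrm{Fix}(T)$ was arbitrary, Lemma 2.3 applies.

(ii) We return to the original indexing. By (4),
$$b_n\le1-\gamma_n+e_n\le1-\gamma_n+\frac{b_n}2+\frac{e_n^2}{2b_n},$$
so $\sum\gamma_n\beta_n<\infty$. Identify a plane in $H$ with $\mathbb C$. Let $T$ be the projection onto this plane followed by multiplication by $e^{it}$, $0<t<1$, and let $x_0=1$. Then $\mathrm{Fix}(T)=\{0\}$.

As long as $|x_k|\le2$ for $k\le n$, we have $|v_n|\le Lt$, with $L$ independent of $n$ and $t$. Since $x_{n+1}=(1-\gamma_n+\gamma_ne^{it})x_n+\gamma_n\beta_nv_n$, we get
$$\big||x_{n+1}|-|x_n|\big|\le2t^2\gamma_n(1-\gamma_n)+Lt\gamma_n\beta_n .$$
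For small $t$ the right sides sum to at most $1/2$. By induction, $1/2\le|x_n|\le3/2$ for all $n$. □

## 4 Divergence and the exact criterion

We now construct divergent orbits under the following condition. The auxiliary notation of Section 3 is not used here.

**Assumption 4.1** The sequences $\{\gamma_n\}$ and $\{\beta_n\}$ have bounded variation, $\bar\beta:=\sup\beta_n<1$, and there is a positive nonincreasing sequence $\{a_n\}$ with
$$\gamma_n\ge\phi(\beta_n)+\beta_na_n^2\quad\text{for all large }n,\qquad\sum_n\beta_na_n^4=\infty .$$

We prescribe an orbit that moves ever more slowly along a screw curve [12] while its norm grows, and recover $T$ from Lemma 2.4. Extending a mapping from a prescribed orbit is a classical device [13]. For the heavy ball method with constant parameters, interpolation of rotating sequences is used in [14, 15].

Under Assumption 4.1, $\inf\gamma_n>0$. We may also suppose that
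$$a_n\le e^{-S_n},\qquad S_n:=\sum_{k<n}\beta_ka_k^4 .$$
Indeed, replace $a_n$ recursively by $a_n':=\min\{a_n,\exp(-\sum_{k<n}\beta_k(a_k')^4)\}$. If $\sum\beta_n(a_n')^4$ were finite, we would have $\inf a_n'/a_n>0$, a contradiction. In particular $a_n\to0$.

Fix $\kappa\in(\bar\beta,1)$ with $1-\kappa\le\inf\gamma_n$. Put $\Delta_n:=|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|$ and
$$\ell_n:=\sum_{k\ge0}\kappa^{|n-k|}(a_k-a_{k+1}+a_k\Delta_k),\qquad u_n:=\sum_{k\ge n}\ell_k,\qquad\pi_n:=\beta_nu_n^4,$$
$$w_0:=u_0,\qquad w_{n+1}:=u_n+\beta_nw_n,\qquad h_n:=\frac{u_n}{1-\beta_n}.$$
The sequence $\{\ell_n\}$ is positive and summable. In this section, $c$, $C$ and the constants in $O(\cdot)$ may depend on all these sequences. They do not depend on any index or on the small parameter $\varepsilon$ introduced below.

**Lemma 4.1** *The following hold.*

(a) *$\kappa\ell_n\le\ell_{n+1}\le\ell_n/\kappa$, $\ \ell_n\le\gamma_nu_n$, $\ a_n\le u_n\le C(a_n+\ell_n)$ and $u_n\Delta_n\le C\ell_n$.*

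(b) *Each of $h_{n+1}-h_n$, $\pi_{n+1}-\pi_n$, $w_n-h_n$ and $w_{n+1}-h_n$ is $O(\ell_n)$.*

(c) *$S_n\le\sum_{k<n}\pi_k\le C(1+S_n)$ and $u_n\le Ce^{-cS_n}$.*

*Proof* (a) The first assertion is immediate, and it gives $u_n\ge\ell_n/(1-\kappa)$, hence the second. Since $\ell_k\ge a_k-a_{k+1}$, we have $u_n\ge a_n$. The sum $\sum_{j\ge n}\kappa^{|j-k|}$ is bounded for $k\ge n$ and equals $\kappa^{n-k}/(1-\kappa)$ for $k<n$. Together with $\sum_{k\ge n}(a_k-a_{k+1}+a_k\Delta_k)\le Ca_n$, this gives $u_n\le C(a_n+\ell_n)$. The last assertion follows because $a_n\Delta_n\le\ell_n$.

(b) The first two estimates follow from (a). Since $w_{n+1}-h_n=\beta_n(w_n-h_n)$, the ratios $D_n=|w_n-h_n|/\ell_n$ satisfy $D_{n+1}\le(\bar\beta/\kappa)D_n+C$. They are therefore bounded.

(c) The first assertion follows from (a). Choose $c\in(0,1]$ with $\kappa e^c<1$. As $0\le S_{k+1}-S_k\le1$, we have $a_k\le e^{-cS_n}e^{c|n-k|}$. Thus $\ell_n\le Ce^{-cS_n}$, and (a) completes the proof. □

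In $L^2(0,\infty)$ consider the unit vectors $\xi(t):s\mapsto\sqrt2\,e^t\exp(-e^{2t}s)$, $t\in\mathbb R$. They satisfy
$$\langle\xi(t),\xi(t')\rangle=\operatorname{sech}(t'-t).$$
For small $\varepsilon>0$ put $\rho_n:=\varepsilon^3\pi_n-\varepsilon^{3/2}\ell_n$, $t_0:=0$, $R_0:=1$ and
$$t_{n+1}:=t_n+\varepsilon\gamma_nw_{n+1},\qquad R_{n+1}:=(1+\gamma_n\rho_{n+1})R_n,\qquad x_n:=R_n\xi(t_n).$$
Define
$$y_0:=x_0+\frac{x_1-x_0}{\gamma_0(1+\beta_0)},\qquad y_n:=x_n+\frac{x_{n+1}-x_n}{\gamma_n}-\beta_n\frac{x_n-x_{n-1}}{\gamma_{n-1}}\quad(n\ge1).\tag{15}$$
If $Tx_n=y_n$ for all $n$, then $\{x_n\}$ is exactly the sequence generated by (3).

To compute the inner products of the $y_n$, write
$$y_n=R_n\int\xi(t_n+\varepsilon u_n+s)\,d\nu_n(s),\qquad\nu_n=\eta_n+\zeta_n .$$
Here, for $n\ge1$,
$$\eta_n=\delta_{s^0}+\frac{\delta_{s^+}-\delta_{s^0}}{\gamma_n}-\beta_n\frac{\delta_{s^0}-\delta_{s^-}}{\gamma_{n-1}},\qquad\zeta_n=\rho_{n+1}\delta_{s^+}-\frac{\beta_n\rho_n}{1+\gamma_{n-1}\rho_n}\delta_{s^-},$$
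where $\delta_s$ is the unit mass at $s$ and
$$s^+=\varepsilon(\gamma_nw_{n+1}-u_n),\qquad s^0=-\varepsilon u_n,\qquad s^-=-\varepsilon(\gamma_{n-1}w_n+u_n).$$
For $n=0$ we take $\eta_0=\delta_{s^0}+(\delta_{s^+}-\delta_{s^0})/(\gamma_0(1+\beta_0))$ and $\zeta_0=\rho_1\delta_{s^+}/(1+\beta_0)$. All nodes are $O(\varepsilon u_n)$.

For a finitely supported signed measure $\nu$ on $[-\frac14,\frac14]$, let
$$\nu[k]:=\int s^k\,d\nu(s),\qquad|\nu|_*:=\sum_{k\ge0}2^k|\nu[k]| .$$
For $|\vartheta|\le1$ let
$$G(\vartheta,z):=\frac1{\cosh z+\vartheta\sinh z}=\sum_{k\ge0}G_k(\vartheta)z^k,$$
so that $\operatorname{sech}(t+z)=G(\tanh t,z)\operatorname{sech}t$. The denominator is a convex combination of $e^z$ and $e^{-z}$, so its real part is at least $e^{-1}\cos1$ for complex $|z|\le1$. By Cauchy's estimates, $G_k$, $G_k'$ and $G_k''$ are bounded on $[-1,1]$, uniformly in $k$. Moreover $G_0=1$, $G_2=\vartheta^2-\frac12$ and $G_k(-\vartheta)=(-1)^kG_k(\vartheta)$.

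Consequently the bilinear form
$$B_\vartheta(\nu,\nu'):=\iint G(\vartheta,s'-s)\,d\nu(s)\,d\nu'(s')=\sum_{i,j\ge0}(-1)^i\binom{i+j}{i}G_{i+j}(\vartheta)\,\nu[i]\,\nu'[j]\tag{16}$$
satisfies
$$|B_\vartheta(\nu,\nu')|+|\partial_\vartheta B_\vartheta(\nu,\nu')|\le C|\nu|_*|\nu'|_*,\qquad B_{-\vartheta}(\nu,\nu')=B_\vartheta(\nu',\nu).\tag{17}$$
Put $N_n(\vartheta):=B_\vartheta(\nu_n,\nu_n)$. Then $\|y_n\|^2=R_n^2N_n(0)$.

**Lemma 4.2** *For all sufficiently small $\varepsilon$, all $n$ and $|\vartheta|\le1$,*
$$|\nu_n|_*\le2,\qquad|\nu_{n+1}-\nu_n|_*\le C\varepsilon^{3/2}\ell_n,\tag{18}$$
$$\tfrac12\le N_n(0)\le1,\qquad N_n(\vartheta)\ge N_n(0)-C\varepsilon^2\ell_n\vartheta^2.\tag{19}$$

*Proof* We first treat $\eta_n$. We have $\eta_n[0]=1$, and the recursion for $w_n$ gives $\eta_n[1]=0$. For $k\ge2$, replace $w_n$ and $w_{n+1}$ by $h_n$, and $\gamma_{n-1}$ by $\gamma_n$. Lemma 4.1 shows that
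$$\big|\eta_n[k]-(\varepsilon h_n)^kP_k(\gamma_n,\beta_n)\big|\le(C\varepsilon)^k\ell_n,$$
where
$$P_k(\gamma,\beta):=\gamma^{-1}\big[(\gamma-1+\beta)^k+(\gamma-1-\beta)(\beta-1)^k+\beta(\beta-1-\gamma)^k\big].$$
Here and in (20), finitely many exceptional indices, including $n=0$, are covered by enlarging $C$. This is possible because $\ell_n>0$ and $|\eta_n[k]|\le(C\varepsilon)^k$.

On $[\inf\gamma_n,1]\times[0,1]$, the function $P_k$ is $C^k$-Lipschitz and $|P_k|\le C^k(\beta+1-\gamma)$. Also $P_2=(1+\beta)(\gamma-\phi(\beta))$. For large $n$, Assumption 4.1 and (4) give $1-\gamma_n\le3\beta_n$ and $P_2(\gamma_n,\beta_n)\ge\beta_na_n^2$. Since $a_n^2\ge cu_n^2-C\ell_n$, we obtain
$$\begin{gathered}|\eta_n[k]|\le(C\varepsilon)^k(\beta_nu_n^k+\ell_n)\quad(k\ge2),\\ \eta_n[2]\ge c\varepsilon^2\pi_n-C\varepsilon^2\ell_n,\qquad|\eta_{n+1}-\eta_n|_*\le C\varepsilon^2\ell_n.\end{gathered}\tag{20}$$

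Next we treat $\zeta_n$. Its weights are $O(\varepsilon^3\pi_n+\varepsilon^{3/2}\ell_n)$, hence $O(\varepsilon^{3/2}u_n)$. By Lemma 4.1, from $n$ to $n+1$ the weights change by $O(\varepsilon^{3/2}\ell_n)$ and the nodes by $O(\varepsilon\ell_n)$. As $|\delta_s-\delta_{s'}|_*\le C|s-s'|$, we get $|\zeta_{n+1}-\zeta_n|_*\le C\varepsilon^{3/2}\ell_n$; for $n=0$ this follows from the size of the weights alone. Also $|\nu_n-\delta_0|_*\le C\varepsilon^{3/2}$. This proves (18) and $N_n(0)\ge\frac12$.

Put $Z_n:=\varepsilon^3\pi_n+\varepsilon^2\ell_n$. For $n\ge1$ we have $\zeta_n[0]=\rho_{n+1}-\beta_n\rho_n+O(\rho_n^2)$ and $\ell_{n+1}-\beta_n\ell_n\ge(\kappa-\bar\beta)\ell_n$, while $\zeta_0[0]=\rho_1/(1+\beta_0)$. Hence, for all $n$,
$$\zeta_n[0]\le-c\varepsilon^{3/2}\ell_n+CZ_n,\qquad\sum_{k\ge1}2^k|\zeta_n[k]|\le CZ_n.\tag{21}$$
Combining (20) and (21),
$$|\nu_n[1]|+\sum_{k\ge4}2^k|\nu_n[k]|\le CZ_n,\qquad\nu_n[2]^2+\nu_n[3]^2\le CZ_n .$$

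In the series (16) for $N_n$, the terms with $i+j$ odd cancel. By the last display, the remaining pairs other than $(0,0)$, $(0,2)$, $(2,0)$ satisfy $\sum2^{i+j}|\nu_n[i]\nu_n[j]|\le CZ_n$. For even $k$ we have $|G_k(\vartheta)-G_k(0)|\le C\vartheta^2$. With $q_n:=\nu_n[0]\nu_n[2]$, it follows that
$$N_n(0)=\nu_n[0]^2-q_n+O(Z_n),\qquad N_n(\vartheta)-N_n(0)=\vartheta^2\big(2q_n+O(Z_n)\big).$$
Since $\nu_n[0]\in[\frac12,2]$, (20) and (21) give
$$q_n\ge c\varepsilon^2\pi_n-CZ_n,\qquad\nu_n[0]^2\le1-c\varepsilon^{3/2}\ell_n+CZ_n .$$
For small $\varepsilon$, the term $c\varepsilon^2\pi_n$ dominates $C\varepsilon^3\pi_n$, and $c\varepsilon^{3/2}\ell_n$ dominates $C\varepsilon^2\ell_n$. This proves (19). □

**Lemma 4.3** *For all sufficiently small $\varepsilon$, we have $\|y_n\|\le\|x_n\|$ and $\|y_n-y_m\|\le\|x_n-x_m\|$ for all $n,m$.*

*Proof* The first inequality is $N_n(0)\le1$. For the second, let $n<m$ and put
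$$t:=t_m-t_n,\qquad d:=\varepsilon(u_n-u_m)=\varepsilon\sum_{k=n}^{m-1}\ell_k .$$
Since $\ell_k\le\gamma_ku_k\le\gamma_kw_{k+1}$, we have $0<d\le t$. Set
$$K:=\operatorname{sech}t,\qquad\vartheta:=\tanh(t-d)\ge0,\qquad X:=\cosh d-1+\vartheta\sinh d .$$
For small $\varepsilon$ we have $d\vartheta+d^2/2\le X\le1$. Also $\operatorname{sech}(t-d)=K(1+X)$, so
$$\langle y_n,y_m\rangle=R_nR_mK(1+X)B_\vartheta(\nu_n,\nu_m).$$

Let $\nu:=\nu_m-\nu_n$ and $\sigma_k:=1-N_k(0)\in[0,\frac12]$. By (17), (18) and Lemma 4.1(a),
$$|\nu|_*+|\sigma_m-\sigma_n|\le C\sqrt\varepsilon\,d,\qquad\varepsilon(\ell_n+\ell_m)\le Cd .$$
Bilinearity and the symmetry in (17) give
$$2B_\vartheta(\nu_n,\nu_m)=N_n(\vartheta)+N_m(\vartheta)-B_\vartheta(\nu,\nu)+B_\vartheta(\nu_n,\nu)-B_{-\vartheta}(\nu_n,\nu).$$
By (17) and (19), the right side is at least
$$2-\sigma_n-\sigma_m-C\big(\varepsilon d\vartheta^2+\varepsilon d^2+\sqrt\varepsilon\,d\vartheta\big)\ge2-\sigma_n-\sigma_m-C\sqrt\varepsilon\,X .$$
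For small $\varepsilon$ we conclude that $2(1+X)B_\vartheta(\nu_n,\nu_m)\ge2-\sigma_n-\sigma_m+X/2$. With $L:=\log(R_m/R_n)$, this yields
$$\frac{\|x_n-x_m\|^2-\|y_n-y_m\|^2}{R_nR_m}\ge\sigma_n(e^{-L}-K)+\sigma_m(e^L-K)+\frac{KX}2.\tag{22}$$

Since $|\rho_{k+1}|\le C\varepsilon^{3/2}w_{k+1}$, we have $|L|\le C\sqrt\varepsilon\,t$. If $t\ge1$, then $\log\cosh t\ge t\log\cosh1\ge|L|$ for small $\varepsilon$, and every term on the right of (22) is nonnegative.

If $t<1$, use $e^{\pm L}-K\ge K(e^{\pm L}-1)\ge\pm KL$. The right side of (22) is then at least
$$K\big(X/2-|L|\,|\sigma_m-\sigma_n|\big)\ge K\big(X/2-C\varepsilon td\big).$$
In this case $t\le C\vartheta+d$, so $td\le CX$, and the bound is nonnegative for small $\varepsilon$. □

**Theorem 4.1** *Let $H$ be infinite dimensional and let Assumption 4.1 hold. Then there are a nonexpansive $T:H\to H$ with $T0=0$ and a point $x_0$ such that the sequence generated by* (1) *satisfies*
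$$\|x_n\|\to\infty,\qquad\|Tx_n-x_n\|\to0 .$$

*Proof* Embed $L^2(0,\infty)$ in $H$ by a linear isometry and take $\varepsilon$ small. By Lemmas 4.3 and 2.4, the assignment $0\mapsto0$, $x_n\mapsto y_n$ extends to a nonexpansive $T$ on $H$. By (15), algorithm (1) generates $\{x_n\}$.

We have $\sup|\rho_n|\le\frac12$, $\sum(-\rho_n)_+<\infty$ and, by Lemma 4.1(c), $\sum(\rho_n)_+=\infty$. Since $\inf\gamma_n>0$, it follows that $\|x_n\|=R_n\to\infty$.

Lemma 4.1(c) also gives $R_n\le Ce^{C\varepsilon^3S_n}$. As $\|\xi(t)-\xi(t')\|\le|t-t'|$, for small $\varepsilon$ we obtain
$$\|x_{n+1}-x_n\|\le CR_nu_n\le Ce^{(C\varepsilon^3-c)S_n}\to0 .$$
By (15), $y_n-x_n\to0$. □

**Theorem 4.2** *Let $H$ be infinite dimensional. Suppose that $\{\gamma_n\}$ and $\{\beta_n\}$ have bounded variation, that $0<\beta_n\le\bar\beta<1$, and that the relative excess*
$$\tau_n:=\frac{(\gamma_n-\phi(\beta_n))_+}{\beta_n}$$
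*is eventually monotone. Then the following are equivalent.*

(i) *For every nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\neq\emptyset$ and every $x_0$, algorithm* (1) *converges weakly to a fixed point of $T$.*

(ii) *The same is true for all those $T$ and $x_0$ for which* (C3) *holds.*

(iii) $\displaystyle\sum_n\gamma_n(1-\gamma_n)=\infty\quad\text{and}\quad\sum_n\frac{(\gamma_n-\phi(\beta_n))_+^2}{\beta_n}<\infty.$

*Proof* Theorem 3.1(i) with $b_n=\beta_n$ shows that (iii) implies (i), and clearly (i) implies (ii).

Assume (ii), and suppose that $\sum\beta_n\tau_n^2=\infty$. Then $\{\tau_n\}$ is positive and monotone from some index $N$ on. If it is nonincreasing, Assumption 4.1 holds with $a_n^2=\tau_{\max\{n,N\}}$. If it is nondecreasing, Assumption 4.1 holds with $a_n^2=\tau_N$, because $\tau_n\le3$ forces $\sum\beta_n=\infty$. In both cases Theorem 4.1 contradicts (ii).

Hence the second series in (iii) converges, and Assumption 3.1 holds. Theorem 3.1(ii) now shows that (C1) holds as well. □

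## 5 Examples and the linear case

In this section $H$ is infinite dimensional, and "the algorithm converges" means statement (i) of Theorem 4.2.

**Example 5.1** Let $0<\beta<1$, $0\le p\le1$ and $q>p$. Take $\beta_n=\beta(n+1)^{-p}$ and, for large $n$,
$$\gamma_n=\phi(\beta_n)+(n+1)^{-q}.$$
These parameters lie above the critical curve, and neither [1, Theorem 3.1] nor [4, Theorem 2.1] applies. Condition (C1) holds and $\tau_n$ eventually decreases. By Theorem 4.2, the algorithm converges if and only if $q>(1+p)/2$. In particular, for $p<1$ the excess need not be summable.

**Example 5.2** Let $A,B,q\in(0,1]$, $\mu\alpha_n=A(n+2)^{-q}$ and $\beta_n=B(n+2)^{-q}$. Then
$$\tau_n=\Big(3-\frac AB-\frac{4\beta_n}{1+\beta_n}\Big)_+$$
is nondecreasing, and the algorithm converges if and only if $A\ge3B$. Up to a shift of the index, the first experiment in [1] uses $q=1$, $A=0.05$, $B=1$. That choice performed well on the feasibility problems tested there, but it lies on the divergent side of the criterion.

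For $p=0$ and $q=1/2$ in Example 5.1, Theorem 4.1 produces an unbounded orbit. No rotation, and indeed no linear nonexpansive mapping, does so.

**Proposition 5.1** *Let $\beta_n\equiv\beta\in(0,1)$ and $\gamma_n=\phi(\beta)+(n+1)^{-1/2}$ for large $n$. For every linear nonexpansive $T$, algorithm* (1) *converges strongly to the projection of $x_0$ onto $\mathrm{Fix}(T)$.*

*Proof* We have $x_n=p_n(T)x_0$ for real polynomials $p_n$, independent of $T$, with $p_n(1)=1$. First let $T$ be multiplication by $\omega$ on $\mathbb C$, with $|\omega|=1$ and $x_0=1$, and put $\chi:=|\omega-1|$.

Use the notation of Section 3 with $b_n=\beta$. Then $\Delta_n=0$, and $\epsilon_n=O(n^{-1/2})$ by (6). In what follows $n$ is large, and all constants and thresholds depend only on the parameters. The quantity $E_n$ is comparable to $|x_n|^2+|v_n|^2$, and $F_n\ge c|v_{n+1}-v_n|^2$.

From $|r_n|=\chi|x_n|$ and $r_n=(1-\beta)v_{n+1}+\beta(v_{n+1}-v_n)$, we get
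$$|v_{n+1}|^2\le C(\chi^2E_n+F_n),\qquad\chi^2E_n\le C(|v_{n+1}|^2+F_n).$$
Also $\chi^2\gamma_n^2|v_{n+1}|^2=|r_{n+1}-r_n|^2\le C(F_n+F_{n+1})$. Hence $\chi^4E_n\le C(F_n+F_{n+1})$.

By (9), $E_{n+1}+F_n/2\le(1+C\chi^2n^{-1/2})E_n$. Applying this twice gives
$$E_{n+2}\le\big(1+C\chi^2n^{-1/2}-c\chi^4\big)E_n .$$
Therefore
$$|p_n(\omega)|^2\le C\exp\big(C\chi^2\sqrt n-c\chi^4n\big)\le C\exp\big(-c\chi^4n/2\big).$$
For a general linear nonexpansive $T$, Lemma 2.5 now gives $\|p_n(T)\|\le C$ and $\|p_n(T)(I-T)\|\le Cn^{-1/4}$. The conclusion follows from the orthogonal decomposition $H=\mathrm{Fix}(T)\oplus\overline{\operatorname{ran}}\,(I-T)$ of the mean ergodic theorem. □

## 6 Concluding remarks

In the theorem of Dong and Yuan, (C3) is unnecessary and (C2) can be weakened to Assumption 3.1. Under that assumption, (C1) is necessary and sufficient whenever $\dim H\ge2$. For the regular parameter sequences of Theorem 4.2, convergence in infinite dimensions is decided by two explicit series, and tests on linear mappings do not give the correct boundary.

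We have not treated momentum tending to $1$, nor the necessity of the condition on (2) in finite dimensions or for irregular parameters. The results of [4] on perturbations, families of operators and nonconvergent relaxation parameters are complementary to ours.

## References

1. Dong, QL, Yuan, HB: Accelerated Mann and CQ algorithms for finding a fixed point of a nonexpansive mapping. Fixed Point Theory Appl. **2015**, 125 (2015)
2. Mann, WR: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506-510 (1953)
3. Dong, QL, Cho, YJ, Rassias, TM: General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In: Applications of Nonlinear Analysis, pp. 175-191. Springer, Cham (2018)
4. Cortild, D, Peypouquet, J: Krasnoselskii-Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025). doi:10.1007/s10957-024-02600-5
5. Jiang, T, Yang, T, Chi, Y, Cutkosky, A, Kallusky, D, Defazio, A, Xiao, L: Optimizers through the lens of fixed-point iterations. arXiv:2612.29715 (2026)
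6. Attouch, H, Maingé, PE: Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects. ESAIM Control Optim. Calc. Var. **17**, 836-857 (2011)
7. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
8. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83-93 (1945)
9. von Neumann, J: Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr. **4**, 258-281 (1951)
10. Ghadimi, E, Feyzmahdavian, HR, Johansson, M: Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457 (2014)
11. Attouch, H, Cabot, A: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243-287 (2020)
12. von Neumann, J, Schoenberg, IJ: Fourier integrals and metric geometry. Trans. Am. Math. Soc. **50**, 226-251 (1941)
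13. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
14. Goujaud, B, Taylor, A, Dieuleveut, A: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
15. Pasechnyuk-Vilensky, D, Takáč, M: Two answers on heavy-ball dynamics. arXiv:2610.09912 (2026)
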